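\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Spacings of Generalized Toeplitz and Hankel Matrices]{GOE Spacings for Generalized Toeplitz and Hankel Matrices with Slopes of Polynomial Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Toeplitz or Hankel matrix is a real symmetric $N\times N$ matrix whose upper triangle is constant along the level lines of $\alpha i-\beta j$ or $\alpha i+\beta j$, with independent values on different lines. Swanson, Miller, Tor and Winsor showed that its eigenvalue density tends to the semicircle when one coefficient grows. We prove that if $\alpha,\beta$ are coprime and $\max(\alpha,\beta)\ge N^\epsilon$ for a fixed $\epsilon>0$, then the eigenvalue spacings in the bulk are asymptotically those of the Gaussian Orthogonal Ensemble. This holds for every input distribution with mean 0, variance 1 and finite moments, including random signs, although the matrix may contain only $O(N^{1+\epsilon})$ independent variables. We deduce it from a universality theorem for sums $\sum a_tA_t$ of at most $N^2$ deterministic real symmetric matrices with such independent coefficients. That theorem assumes that $\sum A_t^2$ is polynomially close to the identity, that the covariance of the entries has polynomially small norm, and that $Y\mapsto\sum A_tYA_t$ has a two-sided spectral gap of constant size. It needs neither Gaussian coefficients nor a lower bound on the covariance.
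\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Wigner introduced random matrices into nuclear physics to explain the spacings between energy levels. For real symmetric matrices with independent entries, these spacings are now known to agree with those of the Gaussian Orthogonal Ensemble (GOE) under very general assumptions; see \cite{EY,TV}. It is natural to ask how much of the independence is needed.

Patterned ensembles make this question concrete. Toeplitz and Hankel matrices have $O(N)$ independent entries, and even their eigenvalue densities differ from the semicircle \cite{BDJ,HM}. Numerically, their spacings are not those of the GOE either \cite{BG,HM}. Swanson, Miller, Tor and Winsor \cite{SMTW} tilted the lines along which these matrices are constant to the level lines of $\alpha i\pm\beta j$. They found non-semicircular densities for fixed $\alpha$ and $\beta$, and the semicircle when one coefficient grows with $N$. They began from the problem of spacings, but restricted their results to densities.

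We determine the spacings of their ensembles when the height of the slope is any positive power of $N$. The universality theorems for correlated entries of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}, Che \cite{Che}, and Erd\H{o}s, Kr\"uger and Schr\"oder \cite{EKS} do not apply. They require a nondegenerate covariance, from which a small GOE component can be extracted. Here the covariance can have rank $O(N^{1+\epsilon})$ in a space of dimension $N(N+1)/2$, and one coin toss can determine about $N^{1-\epsilon}$ entries. The theory of Bandeira, Boedihardjo and van Handel \cite{BBvH} and Brailovskaya and van Handel \cite{BvH} allows such degeneracy, but does not reach the scale of individual spacings.

\subsection{Notation}
\subsubsection{Matrices and Link Functions}
An \emph{input sequence} is a family of independent real random variables $a_t$ with mean 0, variance 1 and $\sup_{t,N}\E|a_t|^p<\infty$ for each $p$. A symmetric \emph{link function} $L$ on $\{1,\dots,N\}^2$ defines the matrix $X=N^{-1/2}(a_{L(i,j)})$. We call the values of $L$ \emph{labels}. This is a special case of
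\begin{equation}\label{eq:X}
X=\sum_t a_tA_t,
\end{equation}
where the $A_t$ are at most $N^2$ deterministic real symmetric $N\times N$ matrices. Put $\Phi(Y)=\sum_tA_tYA_t$. We write $\av Y=N^{-1}\tr Y$, $\|Y\|_p$ for the unnormalized Schatten norm, and $\|Y\|$ for the operator norm.

\subsubsection{Spacings}
Let $W$ be a GOE matrix with $\E W_{ij}^2=(1+\delta_{ij})/N$. Let $\rho(x)=\frac1{2\pi}\sqrt{4-x^2}$, let $\mu_i$ be its $i/N$ quantile, and let $m(z)=\int\rho(x)(x-z)^{-1}dx$. Eigenvalues $\lambda_i$ are listed in increasing order. We say that $X$ has \emph{GOE bulk spacings} if, for all fixed $\tau>0$, $r\ge1$ and $O\in C_c^\infty(\mathbb R^r)$, the values of
\begin{equation}\label{eq:gap}
\E\,O\big(N\rho(\mu_i)(\lambda_{i+1}-\lambda_i),\dots,N\rho(\mu_i)(\lambda_{i+r}-\lambda_i)\big)
\end{equation}
for $X$ and for $W$ differ by $o(1)$, uniformly in $\tau N\le i\le(1-\tau)N$.

An event has \emph{overwhelming probability} if its complement has probability $O(N^{-p})$ for every $p$. We write $x\prec y$ if, for every $\epsilon'>0$, $x\le N^{\epsilon'}y$ with overwhelming probability.

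\subsection{Results}
\begin{thm}[Generalized Toeplitz and Hankel Matrices]\label{thm:TH}
Fix $\epsilon>0$ and a sign. Let $\alpha=\alpha_N$ and $\beta=\beta_N$ be coprime positive integers with $\max(\alpha,\beta)\ge N^\epsilon$, and let $L(i,j)=L(j,i)=\alpha i\pm\beta j$ for $i\le j$. For every input sequence, $N^{-1/2}(a_{L(i,j)})$ has GOE bulk spacings.
\end{thm}

Common factors of $\alpha$ and $\beta$ do not affect the pattern, so coprimality is only a normalization. The ratio $\beta/\alpha$ may tend to 1, so the tilt can be arbitrarily slight. Theorem \ref{thm:TH} follows from a general criterion.

\begin{thm}[Universality Criterion]\label{thm:main}
Let $X$ be as in Eq. \eqref{eq:X}, with any input sequence. Suppose that for a fixed $c>0$ and all matrices $Y$,
\begin{enumerate}
\item[(A1)] $\|\Phi(I)-I\|\le N^{-c}$,
\item[(A2)] $\sum_t|\tr A_tY|^2\le N^{-2c}\|Y\|_2^2$,
\item[(A3)] $\|\Phi(Y)-\av YI\|_2\le(1-c)\|Y\|_2$.
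\end{enumerate}
Then $X$ has GOE bulk spacings. Moreover, for all $\tau,\nu>0$ there is $\nu'>0$ such that, with overwhelming probability,
\begin{equation}\label{eq:local}
|\av{(X-z)^{-1}}-m(z)|\le N^{-\nu'}\qquad\text{for }|\re z|\le2-\tau,\quad N^{\nu-1}\le\im z\le20.
\end{equation}
\end{thm}

\begin{cor}[Other Link Functions]\label{cor:link}
Fix $\epsilon>0$. Suppose that a symmetric link function repeats no label within a row, uses each label at most $N^{1-\epsilon}$ times, and has at most $(1-\epsilon)N$ labels common to any two distinct rows. Then its matrices have GOE bulk spacings for every input sequence.
\end{cor}

The last condition excludes symmetries such as that of $\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$. For Gaussian inputs, the spectrum of this matrix is a union of two independent spectra.

To prove Theorem \ref{thm:main} we reveal the inputs in random batches. When a fraction $\eta$ of them remains, we look at the remaining $A_t$ in a spectral window of width $\eta$ of the partial sum. We show that, modulo scalars, their covariance in the window resembles that of the GOE, and that each of them has small Frobenius norm there. The second property lets us compare the next batch with a Gaussian batch, which propagates both properties to a narrower window. When $\eta$ is slightly larger than $1/N$, the last batch can be replaced by a GOE matrix, and a theorem of Landon and Yau \cite{LY} applies.

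Several ingredients come from earlier work. Following resolvents along characteristics, scale by scale, appears in \cite{vSW,YY}, and the gain for traceless observables appears in \cite{CES}. Condition (A2) bounds the parameter of \cite{BBvH}. The block matrix $\cM$ below is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Our comparison lemma adapts the method of \cite{BvH}. The closest precedent for the last step is \cite{And}, on the Anderson model. There a Gaussian increment with $N$ independent variables is shown to be close to a GOE matrix in a small spectral window, after a common shift is removed.

In \S\ref{sec:link} we deduce Theorem \ref{thm:TH} and Corollary \ref{cor:link} from Theorem \ref{thm:main}. We set up the windows in \S\ref{sec:states}, analyze one batch in \S\ref{sec:step}, and prove Theorem \ref{thm:main} in \S\ref{sec:conv}. Open questions are in \S\ref{sec:future}.

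\section{Generalized Toeplitz and Hankel Matrices}\label{sec:link}

For a link function, $A_t$ is $N^{-1/2}$ times the indicator matrix of $L=t$. These matrices have disjoint supports, so (A2) says that each label is used at most $N^{1-2c}$ times. The kernel of $\Phi$ between the positions $(x,x')$ and $(y,y')$ is $N^{-1}\mathbf 1[L(x,y)=L(x',y')]$.

\begin{proof}[Proof of Corollary \ref{cor:link}]
If $L(x,y)=L(x',y')$, then $x=x'$ exactly when $y=y'$. Hence $\Phi(I)=I$, and the terms with $x=x'$ give $\av YI$. The rest of the kernel is symmetric, with row sums at most $1-\epsilon$. Schur's test gives (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TH}]
Let $q=\max(\alpha,\beta)$. Lattice points on a level line of $\alpha x\pm\beta y$ differ by multiples of $(\mp\beta,\alpha)$. Thus each label is used at most $2(1+N/q)$ times, which gives (A2). Following \cite{SMTW}, call $x\le y$ and $x>y$ the two \emph{zones}.

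If $(x,y)$ and $(x',y')$ lie in opposite zones, then up to exchanging them their labels agree when
\[
\alpha(x-y')=\pm\beta(x'-y).
\]
This has $O(1+N/q)$ solutions for fixed $(x,x')$, and also for fixed $(y,y')$. So this part of $\Phi$ has norm $O(1/N+1/q)$. It contains all off-diagonal entries of $\Phi(I)$, whose diagonal entries equal 1. For fixed $x$ there are again $O(1+N/q)$ solutions with $y=y'$, and (A1) follows.

Now take both entries in the same zone. The terms with $x=x'$ give $\av YI$. In the others, the offsets $x-x'$ and $y-y'$ are $\alpha h$ and $\mp\beta h$ in some order, with $h\ne0$. Among the nonzero integers in $(-N,N)$, draw an arrow from each $\alpha h$ to $\mp\beta h$. The components are paths. A path with $r$ vertices has endpoints divisible by $\alpha^{r-1}$ and $\beta^{r-1}$ respectively, so $r\le1+1/\epsilon$.

Index $(x,x')$ by $x$ and by the position $l$ of $x-x'$ on its path. On each path, the kernel is bounded entrywise by the symmetric kernel that joins $(l,y)$ to $(l+1,x)$ with weight $N^{-1}\mathbf 1[x\le y]$. As $N\to\infty$ this converges in Hilbert--Schmidt norm to a compact operator $\mathcal K$ on $L^2[0,1]^r$. With $g_0=g_{r+1}=0$,
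\[
\|g\|^2-\langle g,\mathcal Kg\rangle=\sum_{l=0}^r\iint_{x\le y}\big(g_l(y)-g_{l+1}(x)\big)^2\,dx\,dy.
\]
By induction on $l$, this vanishes only when $g=0$. Since $\mathcal K$ is compact and has a nonnegative kernel, $\|\mathcal K\|<1$. There are finitely many possible $r$, so (A3) holds for large $N$ with $c$ depending only on $\epsilon$.
\end{proof}

\section{Spectral Windows}\label{sec:states}

\subsection{Conventions and Concentration}
We now assume (A1)--(A3), with $c\le1/2$. Truncating, centering and normalizing the inputs changes $X$ by at most $N^{-10}$ in norm with overwhelming probability. We may therefore assume $|a_t|\le N^{c/10}$, and hence $\sum|a_t|\|A_t\|\le N^3$.

A factor $C$ may depend on all fixed parameters, but \emph{a $C$ in an exponent is absolute}. Let $C_0$ be a large absolute constant, and let $C_*$ be sufficiently large in terms of $C_0$. Choose
\[
c_1=c/C_*,\qquad 0<\gamma\le c_1,\qquad k\ge100/\gamma\text{ even},\qquad \delta=N^{-c/20},\qquad\zeta=N^{-\gamma/(100k)}.
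\]
The scales are $\eta_j=N^{-c_1}K^{1-j}$ for $1\le j\le J$, where $K$ is determined by $\eta_J=N^{\gamma-1}$. The fixed integer $J$ is so large that $K^{C_*}\zeta\le1$. Put $Q=K^{C_0}$. The exponents in the factors $K^C$ of \S\ref{sec:step} do not depend on $C_0$, and we choose $C_0$ so that $K^{C+2}\le Q$ for all of them. Since $J$ is fixed, estimates with $\prec$ can be iterated $J$ times.

We identify a map $Y\mapsto\sum\pm B_tYB_t$, where the $B_t$ are real symmetric, with the matrix $\sum\pm B_t\otimes B_t$. Norms of such a map are norms of this matrix. For a family $B=(B_t)$, let $v(B)$ be the least $v$ with $\sum|\tr B_tY|^2\le v^2\|Y\|_2^2$ for all $Y$. Equivalently, $\|\sum x_tB_t\|_2\le v\|x\|$ for all $x$. The \emph{column} of a family $(X_t)$ has Schatten norm $\|(\sum X_t^*X_t)^{1/2}\|_p$.

\begin{lem}[Concentration]\label{lem:conc}
The following hold for matrices of size $N^{O(1)}$.
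\begin{enumerate}
\item For independent centered Hermitian matrices with $\|X_t\|\le R_0$, we have $\|\sum X_t\|\prec\|\sum\E X_t^2\|^{1/2}+R_0$. For Gaussian series the last term is absent.
\item Let $g_t(\theta)$, $\theta\le1$, be independent Brownian motions. Let $X_t(\theta)$ be adapted complex symmetric matrices whose column has $p$-norm $\prec\Sigma$ for all $\theta$ simultaneously, where $\Sigma$ is deterministic and $p$ is even or $\infty$. Then $\sup_\theta\|\sum_t\int_0^\theta X_t\,dg_t\|_p\prec\Sigma$.
\item For real symmetric families $B,B'$, the block matrix with $(t,s)$ block $B'_sYB_t$ has norm at most $v(B)v(B')\|Y\|$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) consists of the matrix Bernstein and Gaussian series inequalities \cite{Tr}. For (2), stop when the bound fails and pass to Hermitian dilations. Call the integral $M$. By H\"older's inequality, $\tr M^p$ has drift $O(p^2\Sigma^2\|M\|_p^{p-2})$ and quadratic variation rate $O(p^2\Sigma^2\|M\|_p^{2p-2})$. It\^o's formula then bounds every moment of $\|M\|_p/\Sigma$, and Doob's inequality gives the claim. For $p=\infty$ use arbitrarily large even $p$.

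For (3) we follow \cite[Proposition 1.3]{BKNPW}. Given block vectors $x,y$, put $P_a=\sum_t(x_t)_aB_t$ and $P'_b=\sum_s(y_s)_bB'_s$. Then $\sum_{s,t}x_t^TB'_sYB_ty_s=\sum_{a,b}(P'_bYP_a)_{ab}$. This is at most $\|Y\|(\sum\|P_a\|_2^2)^{1/2}(\sum\|P'_b\|_2^2)^{1/2}$ in absolute value.
\end{proof}

By Hermitian dilation, (1) and (2) also bound sums and integrals of vectors in terms of the sum of their squared lengths.

\subsection{States}
Fix $\tau>0$ and an energy $|E|\le2-\tau$. All estimates will be uniform in $E$. For $0\le y\le N^4$ put
\[
m^y=m(E+\ii y),\qquad w^y_\eta=E+\ii y+\eta m^y.
\]
A negative superscript denotes the complex conjugate. For $\eta\le\eta_1$ we have $\im w_\eta^y\asymp\eta+y$ and $\partial_yw_\eta^y=\ii+O(\eta)$ when $y\ge0$. Also $|w_\eta^y-w_\eta^{y'}|\ge|y-y'|/2$ for either sign of $y$ and $y'$. All quantities below are $N^{O(1)}$-Lipschitz in $y$, so a union bound over a grid makes their estimates simultaneous in $y$.

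A \emph{state} at scale $\eta=\eta_j$ consists of a real symmetric matrix $H$ with $\|H\|\le2N^3$ and a set $S$ of labels not yet used. Define
\[
n=N\eta,\quad R=|H-E-\ii\eta|^{-1},\quad D=\eta R,\quad G^y=(H-w^y_\eta)^{-1},\quad Z^y=R^{-1/2}G^yR^{-1/2}.
\]
The matrix $D$ is a smoothed projection onto the window. Comparing scalar functions gives $\|Z^y\|\le C$ and, in the order of symmetric matrices,
\begin{equation}\label{eq:dyadic}
R\asymp\sum_{l\ge0:\ 16^ly_0\le N^4}\im G^{16^ly_0}\qquad\text{for every }y_0\in[\eta,8\eta].
\end{equation}
With $\omega=\im G^0/\tr\im G^0$, we center matrices by $\mathring A=A-\tr(\omega A)I$. Put $B_t=R^{1/2}\mathring A_tR^{1/2}$ for $t\in S$, and write $\sqrt\eta\,R^{1/2}\mathring WR^{1/2}$ as a Gaussian series with coefficient matrices $W_s$. Set
\[
\Phi_S=\sum_{t\in S}B_t\otimes B_t,\qquad\Phi_W=\sum_sW_s\otimes W_s,\qquad\Psi=\Phi_S-\Phi_W.
\]
Let $\cM(Y)$ be the block matrix with $(t,s)$ block $B_sYB_t$, for $s,t\in S$. It has size at most $N^3$, and is symmetric when $Y$ is. The \emph{parameters} of the state are
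\begin{gather*}
d=n^{1/k}\sup_y|\av{G^y}-m^y|,\qquad e=\sup_y\|\Psi(Z^y)\|_k,\qquad u=\sup_y\|\cM(Z^y)\|_k,\\
b=\|\Psi\|,\qquad h=\|\Psi\|_2,\qquad f=n^{-1/2}\sup_y\|\Psi(Z^y)\|_2,\\
\varsigma=\max_t\|B_t\|_2,\qquad T=n^{-1}\sum_t\|B_t\|_2^2,\qquad\Theta=d+Qe+Q^2u.
\end{gather*}
The state is \emph{admissible} if
\[
\Theta,\,b\le N^{-\gamma/20},\qquad h\le\sqrt n,\qquad\varsigma\le N^{-c/2},\qquad T\le K.
\]

Some facts need only $d=o(1)$. Since $D^2\asymp\eta\im G^0$, Eq. \eqref{eq:dyadic} gives
\[
\|D\|\le1,\qquad\|D\|_2^2\le Cn,\qquad\|D\|_1\prec n,\qquad\omega\asymp D^2/n.
\]
In window coordinates, centering is the map $Y\mapsto Y-\tr(\omega R^{-1}Y)R$. As $\|\omega R^{-1}\|_2\|R\|_2\le C$, \emph{centering is bounded for $\|\cdot\|_2$}, and so is its tensor square. In particular $v((W_s))\le Cn^{-1/2}$. From the covariance of the GOE we compute $\Phi_W=\Delta+\mathcal R$, where
\begin{equation}\label{eq:GOE}
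\Delta(Y)=\frac1n\tr(DY)D,\qquad\mathcal R(Y)=\frac1nD\big[Y^T-2\omega Y-2Y\omega+2\tr(\omega^2)Y\big]D.
\end{equation}
Thus $\|\mathcal R(Y)\|_p\le7\|Y\|_p/n$, $\Delta(Z^y)=\av{G^y}D$ and $\sum\|W_s\|_2^2\prec n$.

\begin{lem}[Covariance Bounds]\label{lem:basic}
In an admissible state,
\begin{gather}
\sum_t|\tr B_tY|^2\le(b+C/n)\|Y\|_1^2,\qquad v(B)\le Cn^{1/4},\label{eq:v}\\
\Phi_S(I)+\Phi_W(I)\le C\log N\,(D+N^{-\gamma/20}I),\label{eq:sigma}\\
\|((\Phi_S-\Delta)\otimes\mathrm{id})(Y)\|_{k/2}\prec\zeta^2\|Y\|_{k/2},\qquad\|\cM(Y)\|_k\prec\zeta\|Y\|_k.\label{eq:gain}
\end{gather}
\end{lem}
\begin{proof}
We have $\sum|\tr B_tY|^2=\tr(\Psi\cdot(Y\otimes\overline Y))+\sum|\tr W_sY|^2$. The first term is at most $\min(b\|Y\|_1^2,h\|Y\|_2^2)$, which gives Eq. \eqref{eq:v}. By Eq. \eqref{eq:dyadic}, $I$ is comparable to a sum of $O(\log N)$ matrices $\im Z^y$. Positivity of $\Phi_S$ and $\Phi_W$, with Eq. \eqref{eq:GOE}, gives Eq. \eqref{eq:sigma}.

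The map $(\Phi_S-\Delta)\otimes\mathrm{id}$ has norm at most $b+7/n$ for $\|\cdot\|_2$. By complete positivity of its two terms, it has norm $\prec1$ for $\|\cdot\|$. Riesz--Thorin interpolation for Schatten norms gives the first bound in Eq. \eqref{eq:gain}.

Next, $\cM(Y)=U(Y\otimes I)U'$, where $U'$ sends $(x_s)_s$ to $(B_tx_s)_{t,s}$ and $U$ sends $(z_{ts})$ to $(\sum_sB_sz_{ts})_t$. Both have norm $\|\Phi_S(I)\|^{1/2}$, so $\|\cM(Y)\|\prec\|Y\|$. The $(t,t')$ block of $\cM(Y)\cM(Y)^*$ is $\Phi_S(YB_tB_{t'}Y^*)$. Hence
\[
\|\cM(Y)\|_4^4\le2(b+7/n)^2\sum_{t,t'}\|YB_tB_{t'}Y^*\|_2^2+\frac Cn\sum_{t,t'}|\tr Y^*DYB_tB_{t'}|^2.
\]
The first sum equals $\|\Phi_S(Y^*Y)\|_2^2\le C\|Y\|_4^4$. The second is at most $v(B)^2\|\Phi_S(I)\|\|Y\|_4^4$. Thus $\|\cM(Y)\|_4^4\prec N^{-\gamma/10}\|Y\|_4^4$, and we interpolate again.
\end{proof}

\begin{lem}[Stability of the Window]\label{lem:stab}
In an admissible state, let $V=\sum_{t\in S}(x_ta_t+x'_tg_t)\mathring A_t+x''\sqrt\eta\,\mathring W$. Here $a$, the standard Gaussians $g$, and $W$ are independent, and $x_t,x'_t,x''$ are bounded constants. For $\ell\ge1$ put $R_\ell=|H-E-\ii\ell\eta|^{-1}$. Then
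\begin{equation}\label{eq:small}
\|R_\ell^{1/2}VR_\ell^{1/2}\|\prec\ell^{-1/2}+N^{-\gamma/40}.
\end{equation}
Consequently, for all $w$ with $|\re w-E|\prec\eta$ and all $i$,
\begin{gather*}
\|R^{-1/2}(H+V-w)^{-1}R^{-1/2}\|\prec1+\eta/|\im w|,\\
|\lambda_i(H+V)-E|\prec|\lambda_i(H)-E|+\eta.
\end{gather*}
If the $g_t$ are Brownian motions, these bounds hold simultaneously up to time 1.
\end{lem}
\begin{proof}
Since $R_\ell\le R$ and $R_\ell R^{-1}D\le1/\ell$, Eq. \eqref{eq:small} follows from Eq. \eqref{eq:sigma} and Lemma \ref{lem:conc}. Take $\ell=N^{\epsilon'}$, and write $G(w)=(H+V-w)^{-1}$. If $\im w\ge\ell\eta$, a Neumann series gives $\|R^{-1/2}G(w)R^{-1/2}\|\le C$. If $0<\im w<\ell\eta$, put $\tilde w=\re w+\ii\ell\eta$ and $\tilde G=G(\tilde w)$. Since $\tilde G\tilde G^*=\im\tilde G/(\ell\eta)$, we have $\|R^{-1/2}\tilde G\|^2\le C/(\ell\eta)$. Now use
\[
G(w)=\tilde G+(w-\tilde w)\tilde G^2+(w-\tilde w)^2\tilde GG(w)\tilde G.
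\]
Finally, $\pm V\le\frac12R_\ell^{-1}$, and the functions $x\pm\frac12|x-E-\ii\ell\eta|$ are increasing. The min-max principle gives the last claim.
\end{proof}

\section{Revealing One Batch of Inputs}\label{sec:step}

Let $(H,S)$ be admissible at scale $\eta=\eta_j$, with $j<J$. Form $S'$ by keeping each label of $S$ independently with probability $1/K$, and put
\begin{equation}\label{eq:next}
H'=H+\sum_{t\in S\setminus S'}a_t\mathring A_t.
\end{equation}
Primes denote the parameters of $(H',S')$ at scale $\eta/K$. Define
\begin{gather*}
\kappa=N^{3/k}n^{-1/4}+\delta,\qquad\Theta_+=\Theta+Q^3\kappa,\qquad h_+=h+\delta\sqrt n,\\
f_+=\min\big(Q\sqrt{\Theta_+},\ f+\delta+Q\zeta h_+\big).
\end{gather*}

\begin{prop}[One Step]\label{prop:step}
Suppose that $\|H'\|\le2N^3$ always, as will be the case in our application. Uniformly over admissible states,
\begin{gather*}
\Theta'\prec\Theta_+,\qquad b'\prec b+Q^2\sqrt{\Theta_+},\qquad\varsigma'\prec\varsigma,\qquad T'\prec T+1,\\
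h'\prec h_+/K+Qf_+,\qquad f'\prec f+Q(\zeta h+\delta\sqrt n).
\end{gather*}
\end{prop}

\subsection{Choosing the Batch}
Put $p^1_t=(1-1/K)^{-1}\mathbf 1[t\notin S']$ and $p^2_t=K\mathbf 1[t\in S']$. Both weights have mean 1. Let $\Psi_i=\sum p_t^iB_t\otimes B_t-\Phi_W$. Let $\cM_2$ be $K$ times the submatrix of $\cM$ with $s,t\in S'$.

\begin{lem}[Thinning]\label{lem:thin}
With overwhelming probability, for $i=1,2$ and all $y$,
\[
\|\Psi_i\|\le b+\delta,\quad\|\Psi_i\|_2\le h_+,\quad\|\Psi_i(Z^y)\|_k\le e+\delta,\quad\|\Psi_i(Z^y)\|_2\le\sqrt n(f+\delta).
\]
Also $\sum p_t^2\|B_t\|_2^2\prec n(T+1)$ and $\|\cM_2(Z^y)\|_k\prec u+\delta$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:conc}(1) to $\sum(p^i_t-1)B_t\otimes B_t$ and $\sum(p^i_t-1)B_tZ^yB_t$. Their operator norms are $\prec K\varsigma$ and their 2-norms are $\prec K\varsigma\sqrt{nT}$. This gives the displayed bounds. The scalar inequality gives the next one.

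The diagonal blocks of $\cM_2(Z^y)$ have norm $O(K\varsigma^2)$. The off-diagonal part is a Banach space valued $U$-statistic in the weights. By the decoupling inequality \cite{dlPM}, its tail is bounded, up to absolute constants, by the tail obtained with independent weights on rows and columns. For a fixed matrix $P$ with block rows $P_t$,
\[
\big\|\big(\sqrt{p_t^2}\,P_t\big)_t\big\|_k^2\le\|P\|_k^2+N^{6/k}\Big\|\sum_t(p^2_t-1)P_t^*P_t\Big\|.
\]
The last norm is $\prec K\|P\|\max_t\|P_t\|$. Every block row and block column of $\cM(Z^y)$ has norm $\prec\varsigma$. Applying the inequality first to rows and then to columns gives a total error $\prec K^CN^{6/k}\varsigma\le\delta^2$.
\end{proof}

From now on we condition on a set $S'$ satisfying these bounds.

\subsection{Gaussian Inputs}
For $0\le\theta\le1-1/K$ and independent Brownian motions $g_t$, let
\[
G=\Big(H+\sum_t\sqrt{p^1_t}\,g_t(\theta)\mathring A_t-w^y_{(1-\theta)\eta}\Big)^{-1},\qquad Z=R^{-1/2}GR^{-1/2}.
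\]
The matrices $R$, $D$, $B_t$ and $\Psi_i$ stay fixed. We write $Z(0)=Z^y$ for the initial value. At the final time, $G$ is the resolvent for Eq. \eqref{eq:next} with Gaussian inputs. Lemma \ref{lem:stab} gives $\|Z\|\prec K$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
\begin{gathered}
dZ=-\sum_t\sqrt{p^1_t}\,ZB_tZ\,dg_t+Z\cE Z\,d\theta,\\
\cE=\Psi_1(Z)+(\av G-m^y)D+\mathcal R(Z).
\end{gathered}
\end{equation}
Since $p_t^1\le2$, we omit these weights when estimating columns.

Let $Z_1,\dots,Z_4$ denote $Z$ at nonzero signed parameters $y_1,\dots,y_4$ whose mutual distances are at least $\eta/K$. Let $w_1,\dots,w_4$ be the corresponding spectral parameters. The resolvent identity reads
\begin{equation}\label{eq:ward}
Z_1DZ_2=\frac{\eta}{w_1-w_2}(Z_1-Z_2),\qquad\frac{\eta}{|w_1-w_2|}\le\frac{2\eta}{|y_1-y_2|}\le2K.
\end{equation}
Call a complex symmetric matrix $B$ \emph{centered} if $\tr(B\im Z^0)=0$, where $Z^0$ belongs to the initial state. All $B_t$ and $W_s$ are centered. Let $\psi\in(\mathbb R^N)^{\otimes4}$ be $\Psi_2$ viewed as a vector, with the first two indices belonging to the first matrix factor.

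\begin{lem}[Gaussian Batch]\label{lem:gauss}
Simultaneously for all $\theta$, and for any fixed matrix $Y$ and centered matrix $B$,
\begin{gather}
n^{1/k}|\av G-m^y|+Q\|\Psi_2(Z)\|_k+KQ^2\|\cM(Z-Z(0))\|_k\prec\Theta_+,\label{eq:g1}\\
\|\Psi_2(Z-Z(0))\|_2\prec K^C\zeta\sqrt n\,h_+,\label{eq:g2}\\
\|\Psi_2\cdot(Z_1\otimes Z_2)\cdot\Psi_2\|\prec b^2+Q^4\Theta_+,\label{eq:g3}\\
|\tr YZ_1|\prec\|Y\|_1,\qquad|\tr BZ_1BZ_2|\prec\|B\|_2^2,\label{eq:g4}\\
|\psi^T(Z_1\otimes Z_2\otimes Z_3\otimes Z_4)\psi|\prec h_+^2+K^Cf_+^2.\label{eq:g5}
\end{gather}
\end{lem}
\begin{proof}
Let $\bar d,\bar e,\bar u,\bar f$ be the running suprema of the expressions defining $d,e,u,f$, evaluated along the flow and with both $\Psi_1$ and $\Psi_2$ in place of $\Psi$. Stop the flow when $\bar\Theta=\bar d+Q\bar e+Q^2\bar u$ reaches $N^{-\gamma/30}$. The trace norms of $\Psi_i(Z)$ and $\cE$ are $\prec K^Cn$, because $T\le K$. Using $\|Y\|_2^2\le\|Y\|\|Y\|_1$, we obtain
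\begin{equation}\label{eq:E}
\|\cE\|_k\prec\bar\Theta+K\kappa,\qquad\|\cE\|\prec\zeta,\qquad\|\cE\|_2\prec\zeta\sqrt n,\qquad\bar f\prec K^C\sqrt{\bar e}.
\end{equation}

\emph{Step 1: the density.} The function $y\mapsto\av G-m^y$ is bounded by $N^{-\gamma/30}$. Its second derivative is $O(K^2\eta^{-2})$, since $|\av{G^l}|\le\im\av G/(\im w)^{l-1}$ for $l\ge2$. By Taylor's formula its first derivative is $O(KN^{-\gamma/60}/\eta)$. Therefore $\eta|\av{G^2}|\le C$.

The drift of $\av G=n^{-1}\tr DZ$ is
\[
\eta\av{G^2}(\av G-m^y)+n^{-1}\tr\big(ZDZ[\Psi_1(Z)+\mathcal R(Z)]\big).
\]
By H\"older's inequality the second term is $\prec K^Cn^{-1/k}(\bar e+\kappa)$. The martingale part is $\prec K^Cn^{-1/4}$ by Eq. \eqref{eq:v}. Gr\"onwall's inequality gives
\begin{equation}\label{eq:r1}
\bar d\prec d+K^C(\bar e+\kappa).
\end{equation}

\emph{Step 2: the matrices $\Psi_i(Z)$.} Interpolation as in Lemma \ref{lem:basic} gives $\|\Psi_i(Y)\|_k\prec K\zeta\|Y\|_k$, which controls the drift. The martingale coefficients are, up to sign,
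\[
\Psi_i(ZB_tZ)=\sum_s(B_sZB_t)(p^i_sZB_s)-\sum_s(W_sZB_t)(ZW_s).
\]
As a column in $t$, the first sum is $\cM(Z)$ times a column of norm $\prec K^C$. The second has operator norm $\prec K^Cn^{-1/4}$ by Lemma \ref{lem:conc}(3). Hence
\begin{equation}\label{eq:r2}
\bar e\prec e+K^C(\bar u+\kappa+\zeta\bar\Theta).
\end{equation}

\emph{Step 3: the matrix $\cM(Z)$.} Its drift is controlled by Eq. \eqref{eq:gain}. For the martingale coefficients $X_r=\cM(ZB_rZ)$, the $(t,t')$ block of $\sum_rX_rX_r^*$ is
\[
\Phi_S\big(Z\,[\cM(Z)\cM(Z)^*]_{tt'}\,Z^*\big).
\]
Split this outer $\Phi_S$ into $\Phi_S-\Delta$ and $\Delta$. The first part has $k/2$-norm $\prec K^C\zeta^2\bar u^2$. The second has blocks $n^{-1}\tr(Y_0B_tB_{t'})D$, where $Y_0=Z^*\Phi_S(Z^*DZ)Z\ge0$. Its operator norm is at most $\|Y_0\|v(B)^2/n\prec K^Cn^{-1/2}$. The $X_r$ are symmetric, so this bounds their column, and
\begin{equation}\label{eq:r3}
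\|\cM(Z-Z(0))\|_k\prec K^C(\kappa+\zeta\bar\Theta).
\end{equation}

In Eqs. \eqref{eq:r1}--\eqref{eq:r3}, a barred quantity on the right stands for any deterministic bound on it. Together they show that $\bar\Theta\prec x$ implies $\bar\Theta\prec\Theta_++x/K$. Finitely many iterations give $\bar\Theta\prec\Theta_+$. Thus the flow is not stopped, with overwhelming probability, and Eq. \eqref{eq:g1} follows.

\emph{Step 4: linear functions.} Let $\mathcal L$ be a fixed linear map from matrices to a Euclidean space, with Hilbert--Schmidt norm $\|\mathcal L\|_2$. We have $\sum_t\|\mathcal L(ZB_tZ)\|^2\le\|Z\|^4v(B)^2\|\mathcal L\|_2^2$. With Eq. \eqref{eq:E}, this gives
\begin{equation}\label{eq:lin}
\|\mathcal L(Z-Z(0))\|\prec K^C\zeta\sqrt n\,\|\mathcal L\|_2.
\end{equation}
Taking $\mathcal L=\Psi_i$ proves Eq. \eqref{eq:g2}. Combined with Eq. \eqref{eq:E}, it also gives $\bar f\prec f_+$.

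\emph{Step 5: two resolvents.} The It\^o cross term of $Z_1\otimes Z_2$ is $(Z_1\otimes Z_2)(\Psi_1+\Phi_W)(Z_1\otimes Z_2)$. Up to an error of norm $\prec K^C\zeta$, this is the rank one matrix
\begin{equation}\label{eq:cross}
n^{-1}\operatorname{vec}(Z_1DZ_2)\operatorname{vec}(Z_1DZ_2)^T.
\end{equation}
The drifts of the individual factors also have norm $\prec K^C\zeta$.

The matrix in Eq. \eqref{eq:g3} initially has norm $O((b+\delta)^2)$, and these errors contribute no more than that. The term \eqref{eq:cross} contributes at most $n^{-1}\|\Psi_2(Z_1DZ_2)\|_2^2\prec K^Cf_+^2$, by Eq. \eqref{eq:ward}. For the martingale, note that
\[
\Psi_2\cdot(Z_1B_t\otimes I)=\sum_s(B_sZ_1B_t\otimes I)(I\otimes p_s^2B_s)-\sum_s(W_sZ_1B_t\otimes I)(I\otimes W_s).
\]
As in Step 2, this column has norm $\prec K^C(\bar u+\kappa)$. The second tensor factor is treated in the same way. So the martingale is $\prec K^C\Theta_+$, and Eq. \eqref{eq:g3} follows.

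\emph{Step 6: quadratic forms.} Consider $x^T(Z_1\otimes\dots\otimes Z_r)x'$ with $r\le4$ and fixed vectors $x,x'$. Its martingale coefficients have the form $\tr B_tY'$ with $\|Y'\|_1\prec K^C\|x\|\|x'\|$. By Eq. \eqref{eq:v}, everything except the terms \eqref{eq:cross} contributes $\prec\|x\|\|x'\|$. For $r=1$ there are no such terms, and the singular value decomposition of $Y$ gives the first bound in Eq. \eqref{eq:g4}.

For the second bound, the remaining drift is $n^{-1}(\tr BZ_1DZ_2)^2$. At time zero, $y\mapsto\tr BZ^y$ has derivative $O(\sqrt n\|B\|_2/\eta)$ for $y\ne0$. It is continuous across $y=0$ \emph{because $B$ is centered}. Therefore
\begin{equation}\label{eq:lip}
|\tr B(Z_1(0)-Z_2(0))|\le C\sqrt n\,\|B\|_2\,|y_1-y_2|/\eta.
\end{equation}
By Eqs. \eqref{eq:ward} and \eqref{eq:lin}, $|\tr BZ_1DZ_2|\prec\sqrt n\|B\|_2$ at all times. This proves Eq. \eqref{eq:g4}.

In Eq. \eqref{eq:g5} there is one term \eqref{eq:cross} for each pair $i<j$ of indices. If they belong to different matrix factors, contracting them in $\psi$ with $Z_iDZ_j$ gives $\Psi_2(Z_iDZ_j)$. Such a term is $\prec K^Cf_+^2$.

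For the pair $(1,2)$, contract the first factor of $\Psi_2$ with $Z_1(0)-Z_2(0)$. The result is a fixed centered matrix $B^\circ$. Applying Eq. \eqref{eq:lip} entry by entry gives $\|B^\circ\|_2\le C\sqrt n\,h_+|y_1-y_2|/\eta$. By Eqs. \eqref{eq:ward} and \eqref{eq:lin}, the term equals
\[
\frac1n\Big(\frac\eta{w_1-w_2}\Big)^2\tr B^\circ Z_3B^\circ Z_4
\]
up to an error $\prec K^C\zeta h_+^2$. This is $\prec h_+^2$ by Eq. \eqref{eq:g4}. The pair $(3,4)$ is identical.
\end{proof}

\subsection{General Inputs}
We state the next lemma separately from the present setting, since it is used again in \S\ref{sec:first}.

\begin{lem}[Comparison]\label{lem:comp}
Let $B_t$ be at most $N^2$ real symmetric matrices with $\|B_t\|\le N^{-c/2}$ and $\|\sum B_t^2\|\le N^{c_1}$. Let $Z_i(x)=(J_i+\sum x_tB_t)^{-1}$, with fixed matrices $J_i$, have norm $N^{O(1)}$ for all real $x$. Assume that $\|Z_i(x)\|\prec N^{c_1}$ for $x=\sqrt\theta\,a+\sqrt{1-\theta}\,g$, uniformly in $\theta\in[0,1]$, where $g$ is an independent standard Gaussian vector. Let $F$ be a matrix of size at most $N^3$ that is a sum of boundedly many terms
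\[
U(Z_{i_1}\otimes\dots\otimes Z_{i_r}\otimes I)U',\qquad0\le r\le4,\qquad\|U\|\|U'\|\le\Lambda,
\]
with $U,U'$ fixed. If $p\in\{k,\infty\}$ and $\|F(g)\|_p\prec\Sigma$ with $\Sigma$ deterministic, then $\|F(a)\|_p\prec\Sigma+\Lambda N^{-c/8}$.
\end{lem}
\begin{proof}
We may take $\Lambda=1$, $F$ Hermitian by dilation, and $p\ge k$ a fixed even integer. Let $\phi=(\tr F^p)^q$ for a fixed integer $q$. We use the cumulant expansion \cite[Proposition 3.1]{LP},
\begin{equation}\label{eq:cum}
\E\,a_t\varphi(a_t)=\sum_{l=1}^{l_0}\frac{\operatorname{cum}_{l+1}(a_t)}{l!}\E\varphi^{(l)}(a_t)+O\Big(\sup_{|x|\le N^{c/10}}|\varphi^{(l_0+1)}(x)|\Big).
\end{equation}
It expresses $\frac d{d\theta}\E\phi$ as a remainder plus boundedly many sums $\sum_tc_t\E\partial_t^l\phi$ with $l\ge3$ and $c_t=O(1)$. Changing one input preserves the bound on the $Z_i$, and each derivative gains a factor $N^{2c_1-c/2}$. So the remainder is smaller than any prescribed power of $N$ when $l_0$ is large. The event where the bound on $Z_i$ fails is likewise negligible.

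A term of $\partial_t^l\phi$ is a product of $q$ traces in which $j\le l$ of the $pq$ factors $F$ are differentiated. As in \cite{BvH}, apply the three lines theorem to the exponents of $|F|$ in the sum over $t$. Within each trace, this moves all powers of $|F|$ to one position, at the price of inserting contractions independent of $t$. We are left with
\[
\tr\Big[\big(|F|^{p_1}\otimes\dots\otimes|F|^{p_q}\big)\sum_tc_tY_t\Big],\qquad\sum_ip_i=pq-j.
\]
Here $Y_t$ is a product of $l$ copies of $B_t$, tensored with identities and separated by matrices independent of $t$. Treat the first copy as a row and the last as a column. This gives
\[
\Big\|\sum_tc_tY_t\Big\|\le CN^{Cc_1l}N^{-(l-2)c/2}\le CN^{-jc/7}.
\]
By H\"older's inequality the term is at most $Cx_0^j\|F\|_p^{pq-j}$, where $x_0=N^{3/p-c/7}\le N^{-c/8}$. Hence $|\frac d{d\theta}\E\phi|\le C(\E\phi+x_0^{pq})$. Gr\"onwall's and Markov's inequalities finish the proof, as $q$ is arbitrary.
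\end{proof}

We apply this to the batch $S\setminus S'$. Lemma \ref{lem:stab} supplies the bound on the $Z_i$. The maps $n^{-1}\tr DZ$, $\Psi_2(Z)$ and $\cM(Z)$, and the matrix in Eq. \eqref{eq:g3}, have the required form with $\Lambda\prec K^C$. For Eqs. \eqref{eq:g4} and \eqref{eq:g5} we can take $\Lambda=\|Y\|_1$, $\|B\|_2^2$ and $h_+^2$. Since $K^CN^{-c/8}\le\delta^2$, \emph{all these estimates hold at the final time with the true inputs}.

For Eq. \eqref{eq:g2}, take $F=\|\Psi_2(Z-Z(0))\|_2^2$. It is a linear functional of $(Z-Z(0))\otimes\overline{(Z-Z(0))}$, of norm at most $(\sum p_t^2\|B_t\|_2^2+\sum\|W_s\|_2^2)^2\prec K^Cn^2$. With the true inputs we therefore have
\begin{equation}\label{eq:g2true}
\|\Psi_2(Z-Z(0))\|_2\prec K^C\zeta\sqrt n\,h_++\delta n.
\end{equation}

\subsection{The New Window}
\begin{proof}[Proof of Proposition \ref{prop:step}]
Now $Z$ denotes the resolvent of $H'$ in the old coordinates. Eq. \eqref{eq:g1} bounds $d'$. Let $U=(R')^{1/2}R^{-1/2}$. By Eq. \eqref{eq:dyadic}, $U^TU$ is comparable to a sum of $O(\log N)$ matrices $\im Z$, so $\|U\|^2\prec K$. When several copies of $U^TU$ occur, we use the different choices $y_0=2^i\eta/K$, $0\le i\le3$. This ensures the separation required in Lemma \ref{lem:gauss}.

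First keep the old centering. The new $B_t$, $\Psi$, $\Psi(Z^y)$ and $\cM(Z^y)$ are then
\begin{gather*}
UB_tU^T,\qquad K^{-1}(U\otimes U)\Psi_2(U\otimes U)^T,\\
K^{-1}U\Psi_2(Z)U^T,\qquad K^{-1}(I\otimes U)\cM_2(Z)(I\otimes U)^T.
\end{gather*}
The bounds on $e'$ and $u'$ follow from Eq. \eqref{eq:g1} and Lemma \ref{lem:thin}. The bound on $b'$ follows from Eq. \eqref{eq:g3}, because
\[
(b')^2\le K^{-2}\|U\|^4\,\|\Psi_2\cdot(U^TU\otimes U^TU)\cdot\Psi_2\|.
\]
Eq. \eqref{eq:g4} gives $\|UB_tU^T\|_2\prec\|B_t\|_2$, which bounds $\varsigma'$ and, with Lemma \ref{lem:thin}, $T'$. Eq. \eqref{eq:g5} bounds $(h')^2=K^{-2}\psi^T(U^TU)^{\otimes4}\psi$. For the fixed matrix $Y=\Psi_2(Z(0))$, Eq. \eqref{eq:g4} gives
\[
\|UYU^T\|_2^2\le\|U\|^2\tr(Y^*Y\,U^TU)\prec K\|Y\|_2^2.
\]
Together with Eq. \eqref{eq:g2true} and $n'=n/K$, this bounds $f'$.

It remains to change the centering. This multiplies $\varsigma'$, $T'$ and $h'$ by at most a constant, since centering is bounded for $\|\cdot\|_2$. In the old coordinates it replaces each $B_t$ by $B_t-\tr(\Omega B_t)D$, and likewise each $W_s$, where at $y=0$
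\[
\Omega=\frac{\im Z}{n\im\av G}=\frac{\im w}{\eta}\cdot\frac{ZDZ^*}{n\im\av G},\qquad\|\Omega\|_2\prec K^Cn^{-1/2}.
\]
By Eq. \eqref{eq:v}, the vector of subtracted coefficients has length $\prec K^Cn^{-1/4}$. By Cauchy--Schwarz and Eq. \eqref{eq:sigma}, the matrices $\Psi_2$, $\Psi_2(Z)$ and $\cM_2(Z)$ change by $\prec K^Cn^{-1/4}$ in operator norm, and so by $\prec K^C\kappa$ in $k$-norm. This is allowed in the bounds for $b'$ and $\Theta'$.

Finally, let $P$ be the contraction of one factor of $\Psi_2$ with $\Omega$, so that $\|P\|_2\le h_+\|\Omega\|_2$. The change in $\Psi_2(Z)$ is $-DZP-PZD+\tr(\Omega P)DZD$. It changes $f'$ by $\prec K^Ch_+/n\le\zeta h_+$.
\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{The First Window}\label{sec:first}
Condition (A3) gives only a constant gap, whereas admissibility asks for a polynomially small $b$. The first batch provides this improvement. Keep each label in $S_1$ independently with probability $\eta_1$, and put $H_1=\sum_{t\notin S_1}a_tA_t$.

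\begin{lem}[The First State]\label{lem:first}
The state $(H_1,S_1)$ satisfies
\[
d,e,u\prec\delta,\qquad b\prec N^{-c_1},\qquad h\prec\delta\sqrt n,\qquad\varsigma\prec N^{-2c/3},\qquad T\prec1.
\]
\end{lem}
\begin{proof}
Write $\eta=\eta_1$ and $\sigma=1-\eta$. Let $\approx$ mean equality up to $\prec\eta^{-C}N^{-c}$ in operator norm. Put
\[
\Phi_1=\sigma^{-1}\sum_{t\notin S_1}A_t\otimes A_t,\qquad\Phi_2=\eta^{-1}\sum_{t\in S_1}A_t\otimes A_t.
\]
By (A2), $\|A_t\|_2\le N^{-c}$. Lemma \ref{lem:conc}(1) then gives $\Phi_i\approx\Phi$ and $\Phi_i(I)\approx I$. Condition on $S_1$.

Suppose first that the inputs are Gaussian, and let $\cG=G^{y_1}\otimes G^{y_2}$ for signed $y_1,y_2$. Factor the columns of derivatives of $\Phi_i(G^y)$ and $\Phi\cG\Phi$ as in Steps 2 and 5 above. By Lemma \ref{lem:conc}(3) and (A2), they have norm at most $\eta^{-C}N^{-2c}$, deterministically. The Clark--Ocone formula and Lemma \ref{lem:conc}(2) give
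\begin{equation}\label{eq:conc}
\Phi_i(G^y)\approx\Phi_i(\E G^y),\qquad\Phi\cG\Phi\approx\Phi(\E\cG)\Phi.
\end{equation}

Dropping superscripts, $w=-1/m-\sigma m$, so $G=m-m(H_1+\sigma m)G$. Gaussian integration by parts and Eq. \eqref{eq:conc} give $\E G-m\approx\sigma m\,\Phi_1(\E G-m)\,\E G$. Since $|m|\le1$, the number $x=\|\E G-m\|$ satisfies $\eta x\le x^2+\eta^{-C}N^{-c}$. It is continuous in $y$ and is $O(N^{-4})$ at $y=N^4$. Hence $\E G\approx m$ and $\Phi_i(G)\approx m$. Taking the trace of $\Phi_1(G)$ gives $\av G\approx m$.

Apply the same identity to the first factor of $\cG$. Integration by parts gives
\[
\E\cG\approx m^{y_1}\,\E\big[(I\otimes G^{y_2})(I+\sigma\Phi\cG)\big].
\]
Multiplying on the right by $\Phi$ and using Eq. \eqref{eq:conc}, we find
\begin{equation}\label{eq:ladder}
(\E\cG)\Phi\approx m^{y_1}m^{y_2}\big(\Phi+\sigma\Phi(\E\cG)\Phi\big).
\end{equation}
Let $\Phi_0(Y)=\Phi(Y)-\av YI$, and let $P$ be its spectral projection onto eigenvalues of modulus at least $\eta^2$. By (A1), $\Phi\Phi_0\approx\Phi_0^2$, and so $\Phi P\approx\Phi_0P$. Multiply Eq. \eqref{eq:ladder} by $P$ on the left and by $\Phi_0^{-1}P$ on the right. This yields
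\[
P(\E\cG)P\approx m^{y_1}m^{y_2}\big(P+\sigma\Phi_0P(\E\cG)P\big).
\]
By (A3), $\|P(\E\cG)P\|\le2/c$. Eq. \eqref{eq:conc} then gives $\|P\cG P\|\prec1$.

Lemma \ref{lem:comp}, with $B_t=A_t$, transfers these conclusions to the true inputs:
\[
\|\Phi_2(G^y)-m^y\|+|\av{G^y}-m^y|\prec\delta^2,\qquad\|P\cG P\|\prec1.
\]
By Eq. \eqref{eq:dyadic}, $\|P(R\otimes R)P\|\prec1$. Splitting $\Phi_0$ according to $P$ and using $\|R\|\le1/\eta$, we get
\[
\eta\,\|(R\otimes R)^{1/2}\Phi_0(R\otimes R)^{1/2}\|\prec\eta.
\]

Ignoring the centering, these estimates bound $d$, $e$ and $b$. Lemma \ref{lem:conc}(3) bounds $u$. Next, $\varsigma\le N^{-c}/\eta$, and $T=\av{R\,\Phi_2(R)}\prec1$ by Eq. \eqref{eq:dyadic}. The bound on $h$ follows from $\sum_{s,t}(\tr A_sA_t)^2\le2N^{1-2c}$ and $\|\E W\otimes W\|_2\le2$. Centering multiplies the 2-norms by at most a constant. By (A2), it changes the operator norms by $O(\eta^{-C}N^{-c})$.
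\end{proof}

\subsection{Iteration and the Local Semicircle Law}
Starting from $(H_1,S_1)$, define $(H_j,S_j)$ by Eq. \eqref{eq:next}. Use the same sets $S_j$ for all $E$. Since $\kappa_j$ increases with $j$ and $\sqrt{n_j}/K\le\sqrt{n_{j+1}}$, Lemma \ref{lem:first} and Proposition \ref{prop:step} give by induction
\begin{gather*}
\Theta_j\prec Q^3\kappa_j,\qquad b_j\prec N^{-c_1}+Q^4\sqrt{\kappa_j},\qquad h_j\prec\delta\sqrt{n_j}+Q^4\sqrt{\kappa_j},\\
\varsigma_j\prec N^{-2c/3},\qquad T_j\prec1.
\end{gather*}
As $\kappa_j\le2N^{-0.22\gamma}$, each state is admissible with overwhelming probability, so the induction continues up to $J$.

At the last scale we need bounds that do not deteriorate as $\gamma\to0$. As in Eq. \eqref{eq:E}, $f_j\prec\sqrt{Ke_j}$. So at the first $j$ with $n_j\le1/\delta$, we have $h_j+Qf_j\prec\delta^{1/9}$. From then on, the second entry in the minimum defining $f_+$ gives
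\[
h_{j+1}+Qf_{j+1}\prec h_j+Qf_j+Q^2\delta^{1/2}.
\]
Hence, with overwhelming probability,
\begin{equation}\label{eq:final}
h_J+f_J\le\delta^{1/10}=N^{-c/200}.
\end{equation}

Let $X_j=\sum_{t\notin S_j}a_tA_t$, and take $S_{J+1}=\emptyset$, so that $X_{J+1}=X$. Then $H_j=X_j-\xi_j(E)I$, where
\[
\xi_1=0,\qquad\xi_{j+1}-\xi_j=\sum_{t\in S_j\setminus S_{j+1}}a_t\tr(\omega_jA_t).
\]
In particular $\|H_j\|\le2N^3$. By (A2), $|\xi_j|\prec N^{-c/2}$. Each $\xi_j$ is deterministically $N^{O(1)}$-Lipschitz in $E$. Take a union bound over a sufficiently fine polynomial grid of energies, and apply the intermediate value theorem. With overwhelming probability, all the preceding estimates hold on the grid, and for each $j$ and each $|x|\le2-2\tau$ there is a grid point with
\begin{equation}\label{eq:cover}
|E+\xi_j(E)-x|\le N^{-2}.
\end{equation}

Let $N^{2\gamma-1}\le y\le20$. Apply Eq. \eqref{eq:small} to the last batch, with $\ell=y/\eta_J\ge N^\gamma$. Since $\av{R_\ell}\le\av R\prec1$, a Neumann series gives
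\[
\big|\av{(H_{J+1}-E-\ii y)^{-1}}-\av{(H_J-E-\ii y)^{-1}}\big|\prec N^{-\gamma/40}.
\]
The second trace is $m^y+O(d_J+\eta_J/y)$. Using Eq. \eqref{eq:cover} with $j=J+1$ proves Eq. \eqref{eq:local}, because $\gamma$ and $\tau$ are arbitrarily small. In particular, the empirical eigenvalue distribution converges to the semicircle.

\subsection{Convergence of the Spacings}
We use the following case of \cite[Theorem 2.5 and Lemma 3.2]{LY}.

\begin{thm}[Landon--Yau]\label{thm:LY}
Fix $0<\gamma<1/4$, and let $\eta=N^{\gamma-1}$. Let $Y$ be deterministic and real symmetric, with $\|Y\|\le N^3$. Let $\rho_\eta$ be the density of the free convolution of its eigenvalue distribution with the semicircle of variance $\eta$. Let $E_0$ be the $i/N$ quantile of $\rho_\eta$, where $i/N$ is bounded away from 0 and 1. Suppose that $\im\av{(Y-z)^{-1}}\asymp1$ for $|\re z-E_0|\le N^{-1/2}$ and $N^{\gamma/2-1}\le\im z\le10$. Then $\rho_\eta(E_0)\asymp1$. Moreover, the statistic \eqref{eq:gap} for $Y+\sqrt\eta\,W$, with $\rho_\eta(E_0)$ in place of $\rho(\mu_i)$, differs by $o(1)$ from that of $W$.
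\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to treat the spacings. Write $\eta=\eta_J$ and $n=N^\gamma$. Take $\tau$ small enough that the quantiles $\mu_i$ under consideration satisfy $|\mu_i|\le2-3\tau$.

The variables $(1-\eta)^{-1/2}\mathbf 1[t\notin S_J]a_t$ form an input sequence. Thus Eq. \eqref{eq:local} holds for $X_J$, with $\nu=\gamma/3$. Condition on the sets $S_j$ and on all inputs outside $S_J$. With overwhelming probability, Theorem \ref{thm:LY} applies to $Y=X_J$, with $E_0=\mu_i+o(1)$. The Stieltjes transform of $\rho_\eta$ satisfies $m_\eta(z)=\av{(X_J-z-\eta m_\eta(z))^{-1}}$ and $|m_\eta|\le\eta^{-1/2}$. Since $\im m_\eta(E_0)\asymp1$, Eq. \eqref{eq:local} gives $\rho_\eta(E_0)=\rho(\mu_i)+o(1)$. So it suffices to compare $X$ with $X_J+\sqrt\eta\,W$.

By Eq. \eqref{eq:cover}, choose $E$ so that $H=H_J$ has $|\lambda_i(H)-E|\le N^{-2}$. By the local law, $\lambda_i(H),\dots,\lambda_{i+r}(H)$ are within $O(\eta)$ of $E$. Scalar shifts do not affect spacings. We may therefore compare the endpoints of
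\[
H+V_\theta,\qquad V_\theta=\sqrt\theta\sum_{t\in S_J}a_t\mathring A_t+\sqrt{(1-\theta)\eta}\,\mathring W,\qquad0\le\theta\le1.
\]
By Lemma \ref{lem:stab}, the eigenvalues $\lambda_i,\dots,\lambda_{i+r}$ of $H+V_\theta$ are at distance $\prec\eta$ from $E$. The same lemma and $\tr R\prec N$ show that for $y\ge\eta$ there are $\prec Ny$ eigenvalues within $y$ of $E$.

We smooth the eigenvalues. Put $\tilde\eta=n^{-3}/N$ and
\[
\mathcal N(x)=\sum_l\Big(\frac12+\frac1\pi\arctan\frac{x-\lambda_l}{\tilde\eta}\Big).
\]
Define $\tilde\lambda_j$ by $\mathcal N(\tilde\lambda_j)=j-\frac12$. For $i\le j\le i+r$ and $\varrho=1/(nN)$, the counting bound gives
\[
\sum_l\frac{\tilde\eta}{|\lambda_l-\lambda_j|+\varrho}\prec\frac1n.
\]
Evaluating $\mathcal N$ at $\lambda_j\pm\varrho$ shows that $|\tilde\lambda_j-\lambda_j|\le\varrho$. It follows that $\eta\mathcal N'(\tilde\lambda_j)\ge1/C$. We may thus replace the test function in Eq. \eqref{eq:gap} by its value $\phi$ at the $\tilde\lambda_j$. Deterministically $|\tilde\lambda_j-\lambda_j|\le N\tilde\eta$, so the first three derivatives of $\phi$ are always $N^{O(1)}$, and exceptional events can be ignored.

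Regard $\mathcal N$ and $\phi$ as functions of $\hat V=R^{1/2}V_\theta R^{1/2}$. Increasing $x$ by $\eta$ is the same as changing $\hat V$ by $-D$. Let $Z$ be the resolvent at $w=\tilde\lambda_j+\ii\tilde\eta$ in window coordinates. Lemma \ref{lem:conc} gives $\|\hat V\|_2\prec\sqrt{Kn}$. We also have
\[
\im Z=\frac{\tilde\eta}\eta ZDZ^*,\qquad Z-Z^0=-Z\Big(\hat V-\frac{w-w^0_\eta}\eta D\Big)Z^0.
\]
By Lemma \ref{lem:stab}, $\|Z\|$, $\|\im Z\|_2$ and $\|Z-Z^0\|_2$ are therefore at most $n^C$. In particular $\|\Psi(Z)\|_2\le n^C(f+h)$.

The first two derivatives of $\mathcal N$ in real symmetric directions $Y,Y'$ are $-\pi^{-1}\tr(Y\im Z)$ and $\pi^{-1}\im\tr ZYZY'$. The third is a similar trace with three factors $Z$. Implicit differentiation now gives two facts about $\phi$. First, its third derivative in direction $Y$ is at most $n^C\|Y\|_2^3$. This persists when one input is changed, because Eq. \eqref{eq:small} does. Second, its second derivative is a sum, with coefficients at most $n^C$, of boundedly many terms
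\[
\tr(Y_1Y)\tr(Y_2Y)\quad\text{with }\|Y_1\|_2,\|Y_2\|_2\le n^C,\qquad\text{or}\qquad\im\tr ZYZY.
\]
Sum these over $Y=B_t$, and subtract the sum over $Y=W_s$. A term of the first kind becomes $\tr(\Psi\cdot(Y_1\otimes Y_2))$, which is at most $n^Ch$. A term of the second kind becomes
\[
\im\tr Z\Psi(Z)=2\tr\big(\im Z\,\re\Psi(Z)\big),
\]
which is at most $n^C(f+h)$. By Eq. \eqref{eq:cum} with $l_0=1$, Gaussian integration by parts, and Eq. \eqref{eq:final},
\[
\Big|\frac d{d\theta}\E\phi\Big|\le Cn^C\Big(f+h+\sum_t\|B_t\|_2^3\Big)+N^{-1}\le CN^{C\gamma-c/200}.
\]
This tends to zero, because $\gamma\le c/C_*$. Integrating in $\theta$ completes the proof.
\end{proof}

\section{Future Work: Smaller Slopes}\label{sec:future}
Our argument needs the last $N^{\gamma-1}$ fraction of the inputs to contain many more variables than the window has eigenvalues. This is why the height of the slope must be a power of $N$. Does Theorem \ref{thm:TH} hold whenever $\max(\alpha,\beta)\to\infty$? The paths in \S\ref{sec:link} then have unbounded length, so a proof would also have to allow a vanishing spectral gap. We prove nothing about fixed $\alpha\ne\beta$, and it would be interesting to know whether any fixed tilt already produces GOE spacings.

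\begin{thebibliography}{BKNPW}
\bibitem[AEK]{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, \emph{Local spectral statistics of Gaussian matrices with correlated entries}, J. Stat. Phys. \textbf{163} (2016).
\bibitem[And]{And} \emph{Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, preprint (2026), arXiv:2612.36895.
\bibitem[BBvH]{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023).
\bibitem[BKNPW]{BKNPW} A. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, \emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982.
\bibitem[BG]{BG} E. Bogomolny and O. Giraud, \emph{Statistical properties of structured random matrices}, arXiv:2012.14322.
\bibitem[BvH]{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. \textbf{34} (2024).
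\bibitem[BDJ]{BDJ} W. Bryc, A. Dembo and T. Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006).
\bibitem[Che]{Che} Z. Che, \emph{Universality of random matrices with correlated entries}, Electron. J. Probab. \textbf{22} (2017).
\bibitem[CES]{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys. \textbf{388} (2021).
\bibitem[dlPM]{dlPM} V. de la Pe\~na and S. Montgomery-Smith, \emph{Decoupling inequalities for the tail probabilities of multivariate $U$-statistics}, Ann. Probab. \textbf{23} (1995).
\bibitem[EKS]{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder, \emph{Random matrices with slow correlation decay}, Forum Math. Sigma \textbf{7} (2019).
\bibitem[EY]{EY} L. Erd\H{o}s and H.-T. Yau, \emph{Gap universality of generalized Wigner and $\beta$-ensembles}, J. Eur. Math. Soc. \textbf{17} (2015).
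\bibitem[HM]{HM} C. Hammond and S. J. Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005).
\bibitem[LY]{LY} B. Landon and H.-T. Yau, \emph{Convergence of local statistics of Dyson Brownian motion}, Comm. Math. Phys. \textbf{355} (2017), arXiv:1504.03605.
\bibitem[LP]{LP} A. Lytova and L. Pastur, \emph{Central limit theorem for linear eigenvalue statistics of random matrices with independent entries}, Ann. Probab. \textbf{37} (2009).
\bibitem[vSW]{vSW} P. von Soosten and S. Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019).
\bibitem[SMTW]{SMTW} K. Swanson, S. J. Miller, K. Tor and K. Winsor, \emph{Limiting spectral measures for random matrix ensembles with a polynomial link function}, arXiv:1411.3442.
\bibitem[TV]{TV} T. Tao and V. Vu, \emph{Random matrices: universality of local eigenvalue statistics}, Acta Math. \textbf{206} (2011).
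\bibitem[Tr]{Tr} J. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).
\bibitem[YY]{YY} H.-T. Yau and J. Yin, \emph{Delocalization of one-dimensional random band matrices}, arXiv:2501.01718.
\end{thebibliography}
\end{document}
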